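# Multi-hop Top-$k$ Sparsification for Distributed Learning: Compression Ratios Add Instead of Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ sparsification with error compensation is widely used to cut the traffic of distributed training. However, a sum of sparse vectors is not sparse, so tree, ring and parameter-server systems sparsify again at every hop. Existing analyses of such systems either make an assumption about the trajectory of the algorithm or lose a factor at each hop, which is exponential in the depth. In this paper, we prove that if every node keeps what it drops, the compression ratios along a route add. A tree of depth $h$ that carries $k$ out of $d$ entries per link has the guarantee of a single compressor with ratio $O(hd/k)$. This gives convergence on smooth non-convex problems with a linear speedup in the number of workers and no trajectory assumption. Already for two hops, it improves the iteration bound of bidirectional EF21 with Top-$k$ from order $(d/k)^2$ to order $d/k$. We show that the factor $hd/k$ is tight for the methods we analyze, and that the product of the ratios is unavoidable if one only assumes contraction. We also show that the residual rule of gTop-$k$ and Ok-Top$k$ can converge to a wrong point.

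## 1 INTRODUCTION

In data-parallel training, $P$ workers must add up their $d$-dimensional gradients at every iteration, and the network is often the bottleneck. Top-$k$ sparsification [1] lets each worker send only its $k$ largest entries. Error compensation [16] stores the other entries in a residual, which is added to the next gradient. When each gradient is sparsified once, the effect on convergence is well understood and is governed by the compression ratio $c=d/k$ [15, 20, 21].

Sparsifying once is not enough on a large cluster. Workers select different indices, so the sum of their messages can have $\min\{Pk,d\}$ non-zeros [12]. Many systems therefore compress the partial sums again. A parameter server compresses its broadcast [22, 23]. The gTop-$k$ algorithm applies Top-$k$ at every level of a binary tree [18], Ok-Top$k$ applies it before and after the reduction [9], and incremental aggregation applies it along a chain [11].

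The theory of these systems is much weaker. The guarantees for gTop-$k$ and Ok-Top$k$ assume that the multi-hop output stays close to a one-hop selection throughout training [9, 19]. Without such an assumption, known analyses treat Top-$k$ as a contraction in the Euclidean norm. A node with a residual can emit more Euclidean energy than it receives, so this approach loses a factor at every hop. It gives $c^2$ for two hops [4, 23], and iterating it gives a bound exponential in the number $h$ of hops. To our knowledge, it has been open whether multi-hop Top-$k$ converges, without a trajectory assumption, at a rate polynomial in $h$.

We settle this question, and the exact dependence is linear. Top-$k$ splits the $\ell_1$ norm of a vector exactly between the message and the residual, so $\ell_1$ mass cannot be amplified along a route. Moreover, a node can hold a large entry only while it sends $k$ larger ones. We turn these two facts into a Euclidean bound by using a product of two $\ell_1$ potentials. Let $C$ be the largest *sum* of compression ratios on a route from a worker to the root. Our contributions are as follows.

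- We prove that the total residual in any aggregation tree is at most $2C$ times the total input, in root mean square over time.
- We derive convergence rates for multi-hop SGD, and for a multi-hop version of EF21 that allows arbitrarily heterogeneous data. With exact gradients the rate is $O(C/T)$. For a parameter server, this replaces $c_{\rm up}c_{\rm down}$ [4] by $c_{\rm up}+c_{\rm down}$. With a common ratio $c$, we have $C=O(c\log P)$ on a balanced binary tree and $C=cP$ on a ring.
- We prove a matching lower bound for multi-hop EF21 with a common ratio. It holds for every step size and every branching tree of depth at least four. A second lower bound covers multi-hop SGD on a ring.
- We show that both ingredients matter. General contractive compressors force the product of the ratios, and returning dropped entries to the workers can destroy convergence.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the algorithms and their analysis. Section 5 gives the lower bounds, and Section 6 concludes.

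## 2 RELATED WORK

For one hop, Stich et al. [20] and Alistarh et al. [2] analyzed error compensation through an auxiliary uncompressed sequence, which we also use. Stich and Karimireddy [21] sharpened the rates by separating the noise from the mean gradient. EF21 [15] compresses gradient differences and needs no similarity between workers. It was later combined with momentum [5], analyzed with the arithmetic mean of the smoothness constants [14], and studied under sparse features [13]. Our optimization arguments follow these works. The new ingredient is the bound on the residual of the whole network.

For two hops, DoubleSqueeze [22] assumes bounded compression errors. Zheng et al. [23] bound the residual norm by order $c^2$ times a bound on the inputs. The closest result to ours is for EF21-BC [4], whose iteration bound is proportional to $c_{\rm up}c_{\rm down}$. The product can be avoided by changing the method, for example by using an unbiased uplink compressor [6] or by spending many communication rounds on each vector [8]. We keep Top-$k$ and a single message per link and direction in each iteration.

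For sparse all-reduce, Shi et al. [19] assume that the output of the tree approximates the average at least as well as a random selection of $k$ entries. Li and Hoefler [9] adapt an assumption of [2], which bounds the gap to the true global Top-$k$ by a multiple of the gradient norm. Section 5.3 shows that these algorithms do need some such assumption. Mukherjee et al. [11] keep residuals at the merging nodes of a chain, which is the rule we analyze. We know of no convergence rate for it. The recent multi-hop quantization system DynamiQ [7] gives a heuristic analysis of its error on rings and butterflies.

A different approach makes all workers use a common index set [3]. This avoids repeated sparsification, and hence any depth factor, but nodes can no longer choose entries from their own data. Our lower bounds do not apply to such methods.

## 3 PRELIMINARIES

We minimize $f=\frac1P\sum_{p=1}^Pf_p$ over $\mathbb R^d$. Worker $p$ can compute stochastic gradients $G^p(\mathbf x)$ of $f_p$. We write $\|\cdot\|$ for the Euclidean norm.

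**Top-$k$ sparsification.** The vector $\mathbf m=\mathrm{TopK}(\mathbf u,k)$ keeps the $k$ entries of $\mathbf u$ that are largest in magnitude and is zero elsewhere. Ties go to the smaller index. With $\mathbf e=\mathbf u-\mathbf m$ and $c=d/k$, we have

$$\|\mathbf m\|_1+\|\mathbf e\|_1=\|\mathbf u\|_1,\qquad d\|\mathbf e\|_\infty\le c\|\mathbf m\|_1, \tag{1}$$

$$\|\mathbf m\|^2+\|\mathbf e\|^2=\|\mathbf u\|^2,\qquad \|\mathbf e\|^2\le(c-1)\|\mathbf m\|^2,\qquad \|\mathbf m\|_1\le\sqrt k\,\|\mathbf m\|. \tag{2}$$

These hold because the two supports are disjoint and every kept entry is at least as large as every dropped one. They imply the usual contraction property

$$\|\mathbf e\|^2\le(1-1/c)\|\mathbf u\|^2. \tag{3}$$

**Aggregation trees.** The workers are the leaves of a tree with root $r$. The other nodes, including the root, are *merging nodes*. One machine may host several nodes. Node $v$ has a budget $k_v\in\{1,\dots,d\}$ and a ratio $c_v=d/k_v$. Let $C_v$ be the sum of the ratios on the path from $v$ to $r$, both ends included, and put

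$$C=\max_vC_v,\qquad c_0=\min_{\text{workers }p}c_p .$$

The depth $h$ is the largest number of nodes on such a path. If all ratios equal $c$, then $C=hc$.

A parameter server is a star with $h=2$, and a complete binary tree has $h=1+\log_2P$. In a *ring*, merging node $j=2,\dots,P$ has worker $j$ and node $j-1$ as its children, where node 1 is worker 1. Thus a ring has $h=P$.

## 4 MULTI-HOP SPARSIFICATION WITH ERROR COMPENSATION

### 4.1 Algorithm

Every node has a residual, with $\mathbf e^v_0=0$. In round $t\ge1$, node $v$ receives an input $\mathbf z^v_t$. Proceeding from the leaves to the root, the nodes compute

$$\mathbf u^v_t=\mathbf e^v_{t-1}+\mathbf z^v_t+\sum_{v'\text{ child of }v}\mathbf m^{v'}_t,\qquad \mathbf m^v_t=\mathrm{TopK}(\mathbf u^v_t,k_v),\qquad \mathbf e^v_t=\mathbf u^v_t-\mathbf m^v_t. \tag{4}$$

The message $\mathbf m^r_t$ of the root is broadcast to the workers. Summing (4) over all nodes shows that the total residual $\mathbf E_t=\sum_v\mathbf e^v_t$ satisfies

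$$\mathbf E_t=\mathbf E_{t-1}+\sum_v\mathbf z^v_t-\mathbf m^r_t. \tag{5}$$

We use this primitive in two ways. In both, only the workers have non-zero inputs.

> **Algorithm 1: Multi-hop SGD** (step size $\gamma$)
>
> For $t=1,\dots,T$:
> 1. Worker $p$ sets $\mathbf z^p_t=\frac\gamma PG^p(\mathbf x_{t-1})$.
> 2. The tree runs (4).
> 3. All workers set $\mathbf x_t=\mathbf x_{t-1}-\mathbf m^r_t$.

> **Algorithm 2: Multi-hop EF21** (step size $\gamma$, momentum parameter $\beta\in(0,1]$)
>
> Let $\mathbf w^p_0$ be the mean of $\lceil1/\beta\rceil$ stochastic gradients of $f_p$ at $\mathbf x_0$. Compute $\mathbf g_0=\frac1P\sum_p\mathbf w_0^p$ by one exact all-reduce.
>
> For $t=1,\dots,T$:
> 1. All workers set $\mathbf x_t=\mathbf x_{t-1}-\gamma\mathbf g_{t-1}$.
> 2. Worker $p$ sets $\mathbf w^p_t=(1-\beta)\mathbf w^p_{t-1}+\beta G^p(\mathbf x_t)$ and $\mathbf z^p_t=\frac1P(\mathbf w^p_t-\mathbf w^p_{t-1})$.
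> 3. The tree runs (4), and all workers set $\mathbf g_t=\mathbf g_{t-1}+\mathbf m^r_t$.

On a star, Algorithm 1 is the two-way scheme of [22, 23] with Top-$k$. Algorithm 2 with exact gradients and $\beta=1$ is then EF21-BC [4].

### 4.2 Convergence Analysis

We state the assumptions, bound the total residual, and then derive the rates.

#### 4.2.1 Notations and Assumptions

For a random sequence $\mathbf y_1,\dots,\mathbf y_T$, write

$$[\![\mathbf y]\!]=\Big(\sum_{t=1}^T\mathbb E\|\mathbf y_t\|^2\Big)^{1/2}.$$

This is a norm. We measure progress by $N_T=\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(\mathbf x_0)-f^*\le\Delta$, where $f^*=\inf f$. Given the past, the stochastic gradients are independent and unbiased, with $\mathbb E\|G^p(\mathbf x)-\nabla f_p(\mathbf x)\|^2\le\sigma^2$.

**Assumption 2** (only for Algorithm 1). For all $\mathbf x$, $\frac1P\sum_p\|\nabla f_p(\mathbf x)-\nabla f(\mathbf x)\|^2\le\zeta^2$.

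**Assumption 3** (only for Algorithm 2). The gradient of $f_p$ is $L_p$-Lipschitz. We put $\bar L=\frac1P\sum_pL_p$ and take $L\le\bar L$.

Under Assumption 3, let $\Lambda$ be the least number such that

$$\frac1P\sum_p\|\nabla f_p(\mathbf x)-\nabla f_p(\mathbf x')\|_1\le\sqrt d\,\Lambda\,\|\mathbf x-\mathbf x'\|\quad\text{for all }\mathbf x,\mathbf x'.$$

We always have $\Lambda\le\bar L$. If each gradient difference has at most $s$ non-zeros, then $\Lambda\le\sqrt{s/d}\,\bar L$.

#### 4.2.2 Main Results

The first lemma is deterministic and allows arbitrary inputs at all nodes.

**Lemma 1.** Let $a_t=\sum_v\|\mathbf z^v_t\|_1$. For every $T$,

$$\sum_{t=1}^T\|\mathbf E_t\|^2\le\frac{4C^2}d\sum_{t=1}^Ta_t^2\le4C^2\sum_{t=1}^T\Big(\sum_v\|\mathbf z_t^v\|\Big)^2. \tag{6}$$

Moreover, for $1\le\lambda\le1+\frac1{2C}$,

$$\sum_{t=1}^T\lambda^t\|\mathbf E_t\|^2\le\frac{20C^2}d\sum_{t=1}^T\lambda^ta_t^2. \tag{7}$$

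*Proof.* Define

$$\Psi_t=\sum_v\|\mathbf e^v_t\|_1,\qquad\Phi_t=\sum_vC_v\|\mathbf e^v_t\|_1,\qquad\Theta_t=\sum_v\|\mathbf e^v_t\|_\infty,\qquad D_t=d\,\Theta_t\Psi_t .$$

We have $\|\mathbf E_t\|^2\le\|\mathbf E_t\|_\infty\|\mathbf E_t\|_1$, $\Psi_t\le d\Theta_t$ and $\Phi_t\le C\Psi_t$. Hence

$$d\|\mathbf E_t\|^2\le D_t,\qquad\Psi_t^2\le D_t,\qquad\Phi_t\Psi_t\le CD_t. \tag{8}$$

By (1) and (4), every node satisfies

$$\|\mathbf e^v_t\|_1+\|\mathbf m^v_t\|_1\le\|\mathbf e^v_{t-1}\|_1+\|\mathbf z^v_t\|_1+\sum_{v'\text{ child of }v}\|\mathbf m^{v'}_t\|_1. \tag{9}$$

When we sum (9) over $v$, every message except that of the root cancels. So

$$\Psi_t\le\Psi_{t-1}+a_t. \tag{10}$$

Now sum (9) with weights $C_v$. The term $\|\mathbf m^v_t\|_1$ has weight $C_v$ on the left. On the right it has weight $C_v-c_v$, which is the weight of the parent of $v$, or zero if $v=r$. The surplus on the left is $\sum_vc_v\|\mathbf m^v_t\|_1$, which is at least $d\Theta_t$ by (1). Therefore

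$$\Phi_t+d\Theta_t\le\Phi_{t-1}+Ca_t. \tag{11}$$

Multiply (11) by $\Psi_t$, and then use (10) and $\Phi_{t-1}\le C\Psi_{t-1}$:

$$\Phi_t\Psi_t+D_t\le\Phi_{t-1}(\Psi_{t-1}+a_t)+Ca_t\Psi_t\le\Phi_{t-1}\Psi_{t-1}+Ca_t(\Psi_{t-1}+\Psi_t). \tag{12}$$

Let $S=\sum_{t=1}^T\lambda^tD_t$ and $A=\sum_{t=1}^T\lambda^ta_t^2$. Since $\Psi_0=0$, (8) gives

$$\sum_{t=1}^T\lambda^t(\Phi_{t-1}\Psi_{t-1}-\Phi_t\Psi_t)\le(\lambda-1)\sum_{t=1}^{T-1}\lambda^t\Phi_t\Psi_t\le(\lambda-1)CS.$$

By Cauchy–Schwarz and (8),

$$\sum_{t=1}^T\lambda^ta_t(\Psi_{t-1}+\Psi_t)\le(1+\sqrt\lambda)\sqrt{AS}.$$

Summing (12) with weights $\lambda^t$ thus yields

$$\big(1-(\lambda-1)C\big)S\le C(1+\sqrt\lambda)\sqrt{AS}.$$

For $\lambda=1$ this gives $S\le4C^2A$. In general, $(\lambda-1)C\le\frac12$ and $\lambda\le\frac32$, so $S\le4(1+\sqrt{3/2})^2C^2A\le20C^2A$. The claims follow from $d\|\mathbf E_t\|^2\le D_t$ and $\|\mathbf z\|_1\le\sqrt d\|\mathbf z\|$. ∎

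Zero-mean noise partly cancels in the residual of a worker before it enters the network. The next bound accounts for this.

**Corollary 1.** Suppose that only workers have inputs, of the form $\mathbf z^p_t=\mathbf y^p_t+\boldsymbol\xi^p_t$. Suppose that both terms are square integrable, $\mathbf y_t^p$ is determined by the history before round $t$, and $\boldsymbol\xi_t^p$ has mean zero given that history. Then

$$[\![\mathbf E]\!]\le3C\sum_p\Big(2[\![\mathbf y^p]\!]+\frac{[\![\boldsymbol\xi^p]\!]}{\sqrt{c_0}}\Big).$$

*Proof.* Fix a worker and omit its index. By (2),

$$\mathbb E\|\mathbf e_t\|^2+\mathbb E\|\mathbf m_t\|^2=\mathbb E\|\mathbf e_{t-1}+\mathbf y_t\|^2+\mathbb E\|\boldsymbol\xi_t\|^2 .$$

Sum over $t$, and use Cauchy–Schwarz and $[\![\mathbf e]\!]\le\sqrt{c-1}\,[\![\mathbf m]\!]$. This gives

$$[\![\mathbf m]\!]^2\le2\sqrt{c-1}\,[\![\mathbf m]\!]\,[\![\mathbf y]\!]+[\![\mathbf y]\!]^2+[\![\boldsymbol\xi]\!]^2 .$$

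Completing the square shows that $[\![\mathbf m]\!]\le2\sqrt c\,[\![\mathbf y]\!]+[\![\boldsymbol\xi]\!]$.

Put $B_p=2[\![\mathbf y^p]\!]+[\![\boldsymbol\xi^p]\!]/\sqrt{c_p}$, so that $[\![\mathbf m^p]\!]\le\sqrt{c_p}\,B_p$. By (2),

$$[\![\mathbf e^p]\!]\le c_pB_p\le CB_p,\qquad\Big(\sum_t\mathbb E\|\mathbf m_t^p\|_1^2\Big)^{1/2}\le\sqrt d\,B_p .$$

The merging nodes form a tree whose inputs are the messages of the workers. Apply the first inequality of (6) to this tree and take expectations. By Minkowski's inequality, its total residual has $[\![\cdot]\!]$-norm at most $2C\sum_pB_p$. Adding the residuals of the workers proves the claim. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $\tilde\zeta^2=\zeta^2+\sigma^2/c_0$. For $\gamma\le1/(14CL)$, Algorithm 1 satisfies

$$\frac{N_T}T\le\frac{8\Delta}{\gamma T}+\frac{4\gamma L\sigma^2}P+180\gamma^2L^2C^2\tilde\zeta^2 .$$

*Proof.* Let $\tilde{\mathbf x}_t=\mathbf x_t-\mathbf E_t$. By (5), $\tilde{\mathbf x}_{t+1}=\tilde{\mathbf x}_t-\frac\gamma P\sum_pG^p(\mathbf x_t)$. Smoothness gives

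$$\mathbb Ef(\tilde{\mathbf x}_{t+1})\le\mathbb Ef(\tilde{\mathbf x}_t)-\gamma\,\mathbb E\langle\nabla f(\tilde{\mathbf x}_t),\nabla f(\mathbf x_t)\rangle+\frac{L\gamma^2}2\Big(\mathbb E\|\nabla f(\mathbf x_t)\|^2+\frac{\sigma^2}P\Big).$$

The inner product is at least $\frac12\|\nabla f(\mathbf x_t)\|^2-\frac{L^2}2\|\mathbf E_t\|^2$. Since $\gamma L\le\frac12$, summing over $t=0,\dots,T-1$ gives

$$\frac\gamma4N_T\le\Delta+\frac{\gamma L^2}2[\![\mathbf E]\!]^2+\frac{L\gamma^2\sigma^2T}{2P}. \tag{13}$$

We apply Corollary 1 with $\mathbf y^p_t=\frac\gamma P\nabla f_p(\mathbf x_{t-1})$. By Cauchy–Schwarz and Assumption 2, $\sum_p[\![\mathbf y^p]\!]\le\gamma\sqrt{N_T+T\zeta^2}$. Also $\sum_p[\![\boldsymbol\xi^p]\!]\le\gamma\sigma\sqrt T$. Using $(2a+b)^2\le5(a^2+b^2)$, we obtain

$$[\![\mathbf E]\!]^2\le45C^2\gamma^2(N_T+T\tilde\zeta^2).$$

Substitute this into (13). The resulting coefficient of $N_T$ on the right is at most $\frac{45}{392}\gamma\le\frac\gamma8$. Moving this term to the left proves the claim. ∎

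Algorithm 2 needs no similarity between the workers. We first treat exact gradients.

**Theorem 2.** Let Assumptions 1 and 3 hold with $\sigma=0$. Algorithm 2 with $\beta=1$ and $\gamma=1/(2L+8C\Lambda)$ satisfies

$$\frac{N_T}T\le\frac{(4L+16C\Lambda)\Delta}T\le\frac{20\,C\bar L\Delta}T .$$

If in addition $\|\nabla f(\mathbf x)\|^2\ge2\mu(f(\mathbf x)-f^*)$ for all $\mathbf x$, then

$$f(\mathbf x_T)-f^*\le\Big(1+\min\Big\{\gamma\mu,\frac1{2C}\Big\}\Big)^{-T}\Delta .$$

*Proof.* We use the descent inequality of [10]. It follows from smoothness and the identity $2\langle\mathbf a,\mathbf b\rangle=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$. For $\gamma\le1/(2L)$ it reads

$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-\frac\gamma2\|\nabla f(\mathbf x_t)\|^2+R_t,\qquad R_t=\frac\gamma2\|\mathbf g_t-\nabla f(\mathbf x_t)\|^2-\frac{\|\mathbf x_{t+1}-\mathbf x_t\|^2}{4\gamma}. \tag{14}$$

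By (5), $\mathbf g_t-\nabla f(\mathbf x_t)=-\mathbf E_t$. The inputs satisfy $a_t\le\sqrt d\,\Lambda\|\mathbf x_t-\mathbf x_{t-1}\|$. For $1\le\lambda\le1+\frac1{2C}$, (7) gives

$$\sum_{t=0}^{T-1}\lambda^{t+1}R_t\le\Big(10\lambda\gamma C^2\Lambda^2-\frac1{4\gamma}\Big)\sum_{t=1}^T\lambda^t\|\mathbf x_t-\mathbf x_{t-1}\|^2\le0,$$

where we used $\lambda\le\frac32$ and $\gamma C\Lambda\le\frac18$. Taking $\lambda=1$ and summing (14) gives $N_T\le2\Delta/\gamma$.

For the second claim, take $\lambda=1+\min\{\gamma\mu,\frac1{2C}\}$, so that $\lambda(1-\gamma\mu)\le1$. Then (14) implies

$$\lambda^{t+1}(f(\mathbf x_{t+1})-f^*)\le\lambda^t(f(\mathbf x_t)-f^*)+\lambda^{t+1}R_t .$$

Summing over $t$ finishes the proof. ∎

Suppose all budgets equal $k$. To reach $N_T/T\le\epsilon^2$, each link then carries $O((kL+hd\Lambda)\Delta/\epsilon^2)$ entries after initialization. On a star this is $O(d\bar L\Delta/\epsilon^2)$, whereas the bound of [4] is proportional to $d^2/k$.

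**Theorem 3.** Let Assumptions 1 and 3 hold. Algorithm 2 with $\gamma=\frac12(L/\beta+6C\bar L)^{-1}$ satisfies

$$\frac{N_T}T\le\frac{4(L/\beta+6C\bar L)\Delta}T+6\sigma^2\Big(\frac\beta P+\frac{9C^2\beta^2}{c_0}+36C^2\beta^3\Big).$$

*Proof.* Let $X^2=\sum_{t=1}^T\mathbb E\|\mathbf x_t-\mathbf x_{t-1}\|^2$ and $\boldsymbol\eta^p_t=G^p(\mathbf x_t)-\nabla f_p(\mathbf x_t)$. Starting from $\mathbf l^p_0=0$ and $\mathbf n^p_0=\mathbf w^p_0-\nabla f_p(\mathbf x_0)$, define the lag and the noise of the momentum by

$$\mathbf l^p_t=(1-\beta)\mathbf l^p_{t-1}+\nabla f_p(\mathbf x_t)-\nabla f_p(\mathbf x_{t-1}),\qquad\mathbf n^p_t=(1-\beta)\mathbf n^p_{t-1}+\beta\boldsymbol\eta^p_t .$$

By induction,

$$\mathbf w^p_t=\nabla f_p(\mathbf x_t)-(1-\beta)\mathbf l^p_t+\mathbf n^p_t,\qquad\mathbf z^p_t=\frac\beta P(\mathbf l^p_t-\mathbf n^p_{t-1})+\frac\beta P\boldsymbol\eta^p_t. \tag{15}$$

Let bars denote averages over the workers. The triangle inequality applied to the recursion for the lag gives $[\![\mathbf l^p]\!]\le L_pX/\beta$ and $[\![\bar{\mathbf l}]\!]\le LX/\beta$. Since $(1-\beta)^2+\beta\le1$, induction gives $\mathbb E\|\mathbf n^p_t\|^2\le\beta\sigma^2$ and $\mathbb E\|\bar{\mathbf n}_t\|^2\le\beta\sigma^2/P$.

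The first term of $\mathbf z_t^p$ in (15) is determined before round $t$. Hence Corollary 1 yields

$$[\![\mathbf E]\!]\le6C\bar LX+\sigma\sqrt T\Big(6C\beta^{3/2}+\frac{3C\beta}{\sqrt{c_0}}\Big).$$

By (5) and (15), $\mathbf g_t-\nabla f(\mathbf x_t)=-(1-\beta)\bar{\mathbf l}_t+\bar{\mathbf n}_t-\mathbf E_t$. Therefore

$$\Big(\sum_{t=0}^{T-1}\mathbb E\|\mathbf g_t-\nabla f(\mathbf x_t)\|^2\Big)^{1/2}\le\frac X{2\gamma}+\sigma\sqrt T\Big(\sqrt{\frac\beta P}+\frac{3C\beta}{\sqrt{c_0}}+6C\beta^{3/2}\Big).$$

The square of the right side is at most

$$\frac{X^2}{2\gamma^2}+6\sigma^2T\Big(\frac\beta P+\frac{9C^2\beta^2}{c_0}+36C^2\beta^3\Big).$$

Now sum (14) and take expectations. The terms in $X^2$ cancel, and the claim follows. ∎

**Corollary 2.** With tuned parameters, Algorithm 1 achieves

$$\frac{N_T}T=O\bigg(\sqrt{\frac{L\Delta\sigma^2}{PT}}+\Big(\frac{C\tilde\zeta L\Delta}T\Big)^{2/3}+\frac{CL\Delta}T\bigg),$$

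and Algorithm 2 achieves

$$\frac{N_T}T=O\bigg(\sqrt{\frac{L\Delta\sigma^2}{PT}}+\Big(\frac{C\sigma L\Delta}{\sqrt{c_0}\,T}\Big)^{2/3}+\sqrt{C\sigma}\Big(\frac{L\Delta}T\Big)^{3/4}+\frac{C\bar L\Delta}T\bigg).$$

*Proof.* In Theorem 1, take

$$\gamma=\min\Big\{\frac1{14CL},\ \Big(\frac{P\Delta}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac\Delta{L^2C^2\tilde\zeta^2T}\Big)^{1/3}\Big\}.$$

In Theorem 3, put $\kappa=L\Delta/(\sigma^2T)$ and take

$$\beta=\min\{1,\ (P\kappa)^{1/2},\ (c_0\kappa/C^2)^{1/3},\ (\kappa/C^2)^{1/4}\}.$$

Substituting these values gives the two bounds. ∎

In both cases the leading term is that of uncompressed synchronous SGD. For a common ratio $c$ and bounded depth, every term has the same order in $c$ as in the one-hop analyses [5, 21].

### 4.3 Layer-wise and Low-rank Variants

Implementations often sparsify each layer separately, and ring all-reduce sends different chunks of the vector along different routes. Suppose the coordinates are split into blocks, each with its own tree and budgets. Let $C$ be the largest and $c_0$ the smallest of the corresponding quantities over the blocks.

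As in [17, Lemma 1], we bound each block separately and add the squares. Minkowski's inequality gives

$$\sum_l\Big(\sum_p\|\mathbf z^{p,(l)}\|\Big)^2\le\Big(\sum_p\|\mathbf z^p\|\Big)^2,$$

where $l$ ranges over the blocks, and the same holds for $[\![\cdot]\!]$. Hence Corollary 1 and Theorems 1 and 3 are unchanged, and Theorem 2 holds with $\bar L$ in place of $\Lambda$.

The proofs also cover matrices compressed to their best rank-$k$ approximation. Let $d$ be the smaller side length, and read $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ as the nuclear, Frobenius and operator norms. Then (1), (2) and the norm comparisons used above are the same statements about singular values. All bounds of Section 4.2 hold verbatim.

## 5 LOWER BOUNDS

All gradients in this section are exact, and Algorithm 2 uses $\beta=1$.

### 5.1 The Depth Factor Is Necessary

Let all budgets equal $k$, and let $d=2Jk$ for an integer $J$, so that $C=2Jh$. Let $\mathbf b$ and $\mathbf s$ be the non-negative unit vectors that are uniform on the first and on the second half of the coordinates. We show that traffic along $\mathbf b$ can block a signal along $\mathbf s$ at many nodes at once. A node counts as lying below itself.

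**Lemma 2.** Let $v_0,\dots,v_q$ be nodes such that $v_j$ is the parent of $v_{j-1}$. For $1\le j\le q$, let $p_j$ be a worker below $v_j$ but not below $v_{j-1}$. Suppose the inputs in rounds $t\le T$ are as follows.

- Each $p_j$ receives $\theta_t\mathbf s$.
- The other workers below $v_q$ but not below $v_0$ receive zero.
- Each remaining worker $p$ receives $\omega_p\mathbf b$. The numbers $\omega_p$ sum to zero, and those of the workers below $v_0$ sum to $\Omega$.

If $\sum_{i\le t}|\theta_i|<|\Omega|\min\{t,J\}$ for all $t\le T$, then $\mathbf m^r_t=0$ for all $t\le T$.

*Proof.* Split the support of $\mathbf b$ into $J$ consecutive groups of $k$ coordinates. A worker with constant input $\omega\mathbf b$ sends these groups in cyclic order. Its message in round $t$ is $\omega\mathbf b_t$, where $\mathbf b_t$ is $\min\{t,J\}$ times the restriction of $\mathbf b$ to the current group. A node that receives only multiples of $\mathbf b_t$ forwards their sum and keeps nothing. In particular, $v_0$ sends $\Omega\mathbf b_t$.

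The messages of $p_j$ reach $v_j$ unchanged. On each coordinate, their running total equals the sum of the inputs of $p_j$ up to the last time that coordinate was sent. After round $t$, this total is therefore entrywise at most $\sum_{i\le t}|\theta_i|\,\mathbf s$ in magnitude. By hypothesis, this is smaller than each of the $k$ non-zero entries of $\Omega\mathbf b_t$.

By induction on $t$ and $j$, node $v_j$ forwards exactly $\Omega\mathbf b_t$ and keeps everything that came from $p_j$. So the nodes above $v_q$ receive only multiples of $\mathbf b_t$, and the root sends $\sum_p\omega_p\mathbf b_t=0$. ∎

We use the Huber function $\phi_{\ell,\epsilon}$. It equals $\ell y^2/2$ for $|y|\le\epsilon/\ell$, and $\epsilon|y|-\epsilon^2/(2\ell)$ otherwise.

**Theorem 4.** Fix $L>0$.

(a) Take any tree of depth $h\ge4$ in which every merging node has at least two children. For all $\gamma,\Delta>0$ and $T\ge C$, there is an instance with $\bar L\le L$ and $f(\mathbf x_0)-f^*\le\Delta$ on which Algorithm 2 has

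$$\frac{N_T}T\ge\frac{CL\Delta}{48T}.$$

(b) Take a ring with $P=3q$ workers, and let $0<\epsilon<\zeta/3$. There is an instance satisfying Assumptions 1 and 2, with $\Delta=\epsilon^2/(2L)$ and $\|\nabla f(\mathbf x_0)\|=\epsilon$, with the following property. For every $\gamma>0$, Algorithm 1 has $\mathbf x_t=\mathbf x_0$ for all $t<C\zeta/(18\epsilon)$.

*Proof.* (a) First suppose that $\gamma\le24/(CL)$. Put $\epsilon^2=CL\Delta/(48T)$. Give every worker the loss $\phi_{L,\epsilon}(\langle\mathbf s,\mathbf x\rangle)$, and start at $\mathbf x_0=(\epsilon/L+\gamma\epsilon T)\mathbf s$. Then

$$f(\mathbf x_0)-f^*=\frac{\epsilon^2}{2L}+\gamma\epsilon^2T\le\frac\Delta{96}+\frac\Delta2\le\Delta.$$

All gradients equal $\epsilon\mathbf s$ during the first $T$ steps, so $N_T/T=\epsilon^2$.

Now suppose that $\gamma>24/(CL)$. Let $v_0$ be a deepest worker and $q=h-2$. Choose $v_j$ and $p_j$ as in Lemma 2, and choose a worker $p'$ that is not below $v_q$. Put $\epsilon^2=2L\Delta/3$ and $\phi=\phi_{L/3,\epsilon}$. Define

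$$f_{v_0}(\mathbf x)=-f_{p'}(\mathbf x)=\frac{PL}3\langle\mathbf s,\mathbf x\rangle\langle\mathbf b,\mathbf x\rangle,\qquad f_{p_j}(\mathbf x)=\frac Pq\,\phi(\langle\mathbf s,\mathbf x\rangle),$$

and let all other losses be zero. Then $\bar L=L$ and $f(\mathbf x)=\phi(\langle\mathbf s,\mathbf x\rangle)$. Start at $\mathbf x_0=(3\epsilon/L)\mathbf s$, so that $f(\mathbf x_0)-f^*=\Delta$ and $\mathbf g_0=\epsilon\mathbf s$.

Assume that the root has sent zero before round $t$. Then $\mathbf x_i=\mathbf x_0-\gamma\epsilon i\,\mathbf s$ for $i\le t$. The inputs up to round $t$ have the form required by Lemma 2, with

$$|\Omega|=\frac{L\gamma\epsilon}3,\qquad|\theta_i|\le\frac{|\Omega|}q<|\Omega|,\qquad\sum_{i\le t}|\theta_i|\le\frac{2\epsilon}q<|\Omega|J .$$

The last inequality uses $qJ\ge C/4$ and $\gamma>24/(CL)$. So the root sends zero in round $t$ as well, and by induction it always does.

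It follows that $\|\nabla f(\mathbf x_t)\|=\epsilon$ unless $0<t<6/(\gamma L)$. Since $6/(\gamma L)<C/4\le T/4$, we get

$$\frac{N_T}T\ge\frac34\epsilon^2=\frac{L\Delta}2\ge\frac{CL\Delta}{48T}.$$

(b) Give the first $q$ workers the loss $\zeta\langle\mathbf b,\mathbf x\rangle$, the next $q$ the loss $3\phi_{L,\epsilon}(\langle\mathbf s,\mathbf x\rangle)$, and the last $q$ the loss $-\zeta\langle\mathbf b,\mathbf x\rangle$. Start at $\mathbf x_0=(\epsilon/L)\mathbf s$. Then $f(\mathbf x)=\phi_{L,\epsilon}(\langle\mathbf s,\mathbf x\rangle)$. The left side of Assumption 2 is at most $\frac23\zeta^2+2\epsilon^2\le\zeta^2$.

While the iterate has not moved, Lemma 2 applies with $v_j$ equal to node $q+j$, with $\Omega=\gamma\zeta/3$ and with $\theta_t=\gamma\epsilon/q$. Since $3\epsilon<\zeta$, its condition holds for all $t<qJ\zeta/(3\epsilon)=C\zeta/(18\epsilon)$. Induction on $t$ finishes the proof. ∎

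By part (a) and Theorem 2, the worst-case rate of Algorithm 2 with the best step size is $\Theta(hd\bar L\Delta/(kT))$ on each of these trees. In part (b), Corollary 2 guarantees $N_T/T\le\epsilon^2/2$ after $O(C\zeta/\epsilon)$ iterations, and the lower bound has the same order.

### 5.2 Contraction Alone Gives the Product

The next result shows that no argument based only on (3) can prove Theorem 2.

**Theorem 5.** Take a path with one worker and arbitrary ratios $c_v$. Let $f(\mathbf x)=\|\mathbf x\|^2/2$ and $\|\mathbf x_0\|=1$. There are maps satisfying (3) with these ratios such that Algorithm 2, with these maps in place of Top-$k$, has

$$\sum_{t\ge0}\|\nabla f(\mathbf x_t)\|^2\ge\frac14\prod_vc_v\qquad\text{for every }\gamma>0 .$$

With Top-$k$ and the step size of Theorem 2, the same sum is at most $2+8\sum_vc_v$.

*Proof.* Let node $v$ send $(1+\rho_v)\mathbf u$, where $\rho_v=\sqrt{1-1/c_v}$. Then (3) holds with equality. All vectors are multiples of $\mathbf x_0$, so we treat them as scalars, with $x_0=g_0=1$.

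We use generating functions in a variable $\tau$. The residual of node $v$ is $-\rho_vu^v_t$, so the node multiplies the generating function of its input by $(1+\rho_v)/(1+\rho_v\tau)$. Let $H(\tau)$ be the product of these factors. Then $H\ge1$ on $[0,1]$, and

$$H(-1)=\prod_v(1+\rho_v)^2c_v\ge\prod_vc_v .$$

The input of the worker is $x_t-x_{t-1}=-\gamma g_{t-1}$. Hence $\hat g=\sum_tg_t\tau^t$ and $\hat x=\sum_tx_t\tau^t$ satisfy

$$\big(1-\tau+\gamma\tau H(\tau)\big)\,\hat g(\tau)=1,\qquad(1-\tau)\,\hat x(\tau)=1-\gamma\tau\hat g(\tau).$$

We may assume that $\sum_tx_t^2<\infty$. Then both series converge for $|\tau|<1$. So the function $1-\tau+\gamma\tau H(\tau)$ has no zero in $(-1,1)$. It equals 1 at $\tau=0$, and is therefore non-negative at $\tau=-1$. This means that $\gamma\le2/H(-1)$.

It remains to show that $\sum_tx_t^2\ge1/(2\gamma)$. For $\gamma\ge1$ this follows from $x_0=1$. For $\gamma<1$, take $\tau=1-\gamma$. Since $H(\tau)\ge1$, we have $\hat g(\tau)\le1/(\gamma(1+\tau))$, and hence $\hat x(\tau)\ge1/(1-\tau^2)$. By Cauchy–Schwarz,

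$$\sum_tx_t^2\ge(1-\tau^2)\,\hat x(\tau)^2\ge\frac1{1-\tau^2}\ge\frac1{2\gamma}.$$

The bound for Top-$k$ is Theorem 2 with $L=\Lambda=1$ and $\Delta=\frac12$. ∎

### 5.3 Returning Dropped Entries to the Workers Can Fail

In gTop-$k$ [18] and Ok-Top$k$ [9], merging nodes have no memory. Each worker sends the Top-$k$ entries of its accumulator. It then clears only those sent entries whose indices appear in the final output. Alistarh et al. [2] already noted that selected entries can cancel across workers. Under this rule, the cancellation can last forever.

**Proposition 1.** Let $d=2$, $k=1$ and $P=4$. Let $f_p(\mathbf x)=\frac12\|\mathbf x-\mathbf a_p\|^2$, where

$$\mathbf a_1=(2,0),\qquad\mathbf a_2=(-2,0),\qquad\mathbf a_3=\mathbf a_4=(0,1).$$

Run SGD from $\mathbf x_0=0$ with the rule above, either on a star or on the binary tree that pairs $\{1,2\}$ and $\{3,4\}$. For any step sizes $\gamma_t\in(0,2)$ with $\sum_t\gamma_t=\infty$, the iterates converge to $(0,1)$. The minimizer of $f$ is $(0,\frac12)$.

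*Proof.* We show by induction that $\mathbf x_t=(0,y_t)$ with $1-y_t=\prod_{i\le t}(1-\gamma_i/2)$, that workers 1 and 2 never clear an entry, and that workers 3 and 4 have zero residuals.

In round $t$, workers 1 and 2 hold

$$\tfrac14\Big(\mp2\sum_{i\le t}\gamma_i,\ \sum_{i\le t}\gamma_iy_{i-1}\Big).$$

Since $0\le y_{i-1}<1$, both send their first coordinate, and these entries cancel. Workers 3 and 4 each send the non-zero entry $\gamma_t(y_{t-1}-1)/4$ in the second coordinate. So the second coordinate is selected, only workers 3 and 4 clear their entries, and $1-y_t=(1-\gamma_t/2)(1-y_{t-1})$. Finally, $\sum_t\gamma_t=\infty$ implies $y_t\to1$. ∎

Algorithm 1 uses the same tree and messages of the same size. It differs only in where the dropped entries are stored.

## 6 CONCLUSION

We proved that when every node of an aggregation tree applies Top-$k$ and keeps its own residual, the compression ratios along a route add. This gives convergence guarantees for sparse all-reduce on any tree without assumptions on the trajectory, and it improves the known bounds for bidirectional Top-$k$ compression. The linear dependence on the depth is tight for these algorithms. It relies on conservation of $\ell_1$ mass and fails for general contractive compressors. Our lower bounds use exact gradients and a common budget, and we do not claim that the lower-order noise terms in Corollary 2 are optimal.
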